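# Bilevel Optimization without a Lower-Level Minimizer: Implicit Differentiation at Infinity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bilevel problems whose lower level trains a smooth homogeneous network, of any depth and width, with cross-entropy until it fits the data. Such a lower level has no minimizer. The weights diverge, the Hessian $H$ tends to zero, and there is no optimality condition to differentiate. We show that implicit differentiation survives if $H$ is replaced by $H+\rho\,\mathrm{id}$, where $\rho=-\langle\nabla_y g,y\rangle/\|y\|^2$. For almost every rescaling of the network, initialization and hyperparameter, a run of gradient descent that fits the data defines a locally $C^1$ hyper-objective, and the damped formula converges to its gradient. No assumption on the limit is needed. The damping is essentially forced: unless the solution moves only normally to its active constraints, every asymptotically different ridge and every truncated pseudoinverse is inconsistent. We also treat Morse–Bott manifolds of limits and prove an error bound that does not depend on the training method.

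## 1 Introduction

Hypergradient methods differentiate the lower-level optimality condition $\nabla_y g(x,y)=0$. This is justified under strong convexity, in Euclidean space [6] and on manifolds [8], and under Polyak–Łojasiewicz (PL) or Morse–Bott conditions [2, 4, 9, 15]. Li et al. [1] allow a manifold of minimizers, by discarding small Hessian eigenvalues and inverting the others.

All of these results need a minimizer, and an unregularized classifier that separates its training set has none. The main experiment of [1], a cross-entropy head on a separable support set, is of this kind. Its authors place it outside their theory, and they leave open how to choose the spectral floor. More widely, practitioners add a hand-tuned ridge to the Hessian [11]. We ask what such formulas compute, and which of them is right.

The problem we study is

$$\min_{x\in\mathcal M_x}F(x):=\lim_{t\to\infty}f\Big(x,\frac{y_t(x)}{\|y_t(x)\|}\Big),\qquad y_{t+1}=y_t-\eta\nabla_y g(x,y_t),\tag{1}$$

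where $\mathcal M_x$ is a Riemannian manifold, $y_0$ is fixed, and $g$ is the classification loss of a homogeneous network. The theory of implicit bias describes the limit of $y_t/\|y_t\|$ at a fixed $x$ [10, 14, 17]. Bilevel optimization needs its derivative in $x$, and a way to compute that derivative from the last iterate.

**Our contributions.** **(i)** We give a damped implicit hypergradient whose damping is read off the current iterate. Near a Morse–Bott manifold of max-margin solutions, its error is at most a constant times a computable residual, whichever method produced the iterate (Theorem 4). **(ii)** We prove that gradient descent drives this residual to zero and converges in direction together with its derivative in $x$ (Theorem 6). **(iii)** We show that the damping must be asymptotic to $1/(\eta L t\log t)$, where $L$ is the degree of homogeneity, and that no choice of floor repairs the pseudoinverse (Theorem 7). **(iv)** We remove every hypothesis on the limit, at the price of an arbitrarily small random rescaling of the network (Theorem 8). Related work is discussed in Appendix A, and the proofs are in Appendix B.

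## 2 Preliminary

**Notation.** We write $H=\nabla^2_{yy}g$ and $B=\partial_x\nabla_y g$, with adjoint $B^*$. The symbol $\nabla_x$ is the Riemannian gradient on $\mathcal M_x$, and an unadorned $\nabla$ acts on the lower-level variable. The upper objective $f$ is $C^2$ on $\mathcal M_x\times S^{d-1}$, and we extend it by $f(x,y)=f(x,y/\|y\|)$.

**Assumption 1** (Homogeneous margins)**.** *The functions $q_1,\dots,q_m$ are $C^4$ on $\mathcal M_x\times(\mathbb R^d\setminus\{0\})$. For some $L>0$, they satisfy $q_i(x,ry)=r^Lq_i(x,y)$ for all $r>0$.*

**Assumption 2** (Exponential tail)**.** *The loss is $g=\Psi(e^{-q_1},\dots,e^{-q_m})$, where $\Psi$ is smooth near $[0,\infty)^m$, $\Psi(0)=0$ and $\nabla\Psi(0)=\mathbf 1$.*

Assumption 1 covers linear heads on smooth features. It also covers bias-free fully connected or convolutional networks with activation $u^k$ ($k\ge1$) or $\max\{u,0\}^k$ ($k\ge5$). Assumption 2 covers the exponential, logistic and multiclass cross-entropy losses. In the last case there is one margin for each pair of an example and a wrong class.

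A run of (1) *fits* if it avoids $0$, $\|y_t\|\to\infty$, and $\liminf_t\min_i q_i(x,y_t)/\|y_t\|^L>0$. For the standard losses and small steps, this happens once the loss falls below a threshold [14]. We normalize runs by

$$\sigma_t:=(\log t)^{1/L},\qquad z_t:=y_t/\sigma_t .$$

**The margin problem.** The limit points of $z_t$ will be KKT points of

$$\min_z\ \tfrac12\|z\|^2\quad\text{such that}\quad q_i(x,z)\ge1,\quad i=1,\dots,m.\tag{2}$$

At a KKT point, let $I$ be the active set and $G$ the matrix with rows $\nabla q_i$, $i\in I$. Thus $z=G^\top\alpha$ with $\alpha\ge0$. Let $\Pi$ be the orthogonal projector onto $\mathcal T:=\ker G$, and put

$$S:=\mathrm{id}-\sum_{i\in I}\alpha_i\nabla^2q_i,\qquad W:=\Pi S|_{\mathcal T}.$$

When $G$ has full row rank, $W$ is the Riemannian Hessian of $\frac12\|z\|^2$ on the manifold $\{q_I=\mathbf 1\}$.

**Definition 3** (Regular points)**.** *A KKT point $(\bar x,\bar z)$ is* qualified *if $G$ has full row rank and $\alpha>0$. It is* regular *if, in addition, $W\succeq0$ and the KKT points $(x,z)$ near it form a $C^1$ submanifold $\mathcal K$ of dimension $\dim\mathcal M_x+\dim\ker W$. The objective $f$ is* compatible *if, near $(\bar x,\bar z)$, it is constant on each fibre $\mathcal K_x$. We call this constant $F_{\mathcal K}(x)$.*

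These are the parametric Morse–Bott and compatibility conditions of [1], imposed on (2) instead of $g$. A qualified point with $W\succ0$ is regular by the implicit function theorem, and every $f$ is compatible there. We write $\mu$ for the least positive eigenvalue of $W$, with $\mu=\infty$ if there is none, and $\Pi_0$ for the projector onto $\ker W$.

## 3 Methods and Convergence Guarantees

Let $x\mapsto z(x)\in\mathcal K_x$ be a $C^1$ selection. Differentiating the KKT conditions gives

$$S\,Dz+S_x=G^\top D\alpha,\qquad G\,Dz+G_x=0,\tag{3}$$

where $G_x:=\partial_xq_I$ and $S_x:=-\sum_i\alpha_i\partial_x\nabla q_i$. We want to recover $Dz$ from the derivatives of $g$ at one finite point, without knowing $I$, $\alpha$ or $z$.

**Self-damped system.** Define

$$\rho(x,y):=-\frac{\langle\nabla_yg(x,y),y\rangle}{\|y\|^2},\qquad A:=\mathrm{id}+\frac H\rho .$$

Given a floor $\mu_c\ge0$, let $A^\sharp$ invert the eigenvalues of $A$ of magnitude above $\mu_c$ and send the others to zero. This is the kernel-preserving idea of [1], applied to $A$ instead of $H$. Our estimator is

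$$V:=-\rho^{-1}A^\sharp B,\qquad \widehat\nabla F(x,y):=\nabla_xf+V^*\nabla_yf.\tag{4}$$

The floor is *admissible* if $0<\mu_c<\mu$. When $W\succ0$ we also admit $\mu_c=0$. In that case $A$ will be positive definite, and (4) has no tuning parameter:

$$\widehat\nabla F=\nabla_xf-B^*(H+\rho\,\mathrm{id})^{-1}\nabla_yf.\tag{5}$$

**Intuition.** The compression of $H+\rho\,\mathrm{id}$ to $y^\perp$ is the Riemannian Hessian of $g(x,\cdot)$ on the sphere through $y$. Late in training, $H$ has $|I|$ eigenvalues of order $\rho\log t$, which enforce the second equation in (3). Its other eigenvalues are $(\omega-1+o(1))\rho$, where $\omega$ ranges over the spectrum of $W$. They are tiny and may be negative, but they carry the first equation in (3).

### 3.1 Theoretical guarantees

We measure the quality of a lower-level point by the residual

$$\vartheta(x,y):=\frac{\|\nabla_yg+\rho y\|}{|\rho|\,\|y\|}+\frac1{\|y\|^L}.$$

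When $\rho>0$, the first term is the tangent of the angle between $-\nabla_yg$ and $y$.

**Theorem 4** (Any training method)**.** *Let $(\bar x,\bar z)$ be regular, $f$ compatible and $\mu_c$ admissible. There are $\delta,C>0$ such that*

$$\|\widehat\nabla F(x,y)-\nabla F_{\mathcal K}(x)\|\le C\,\vartheta(x,y)$$

*whenever $d(x,\bar x)\le\delta$, $\big\|y/\|y\|-\bar z/\|\bar z\|\big\|\le\delta$ and $\vartheta(x,y)\le\delta$.*

At a critical point of $g+\frac\lambda2\|y\|^2$ we have $\rho=\lambda$ and $\vartheta=\|y\|^{-L}$. So the theorem also covers a vanishing weight decay.

**Corollary 5** (Polynomial cost)**.** *Let $(\bar x,\bar z)$ be qualified with $W\succ0$. Starting from any direction in a fixed neighborhood of $\bar z/\|\bar z\|$, one can compute $\nabla F_{\mathcal K}(\bar x)$ to accuracy $\varepsilon$ with $O(\varepsilon^{-3})$ gradients and $O(\varepsilon^{-1/2}\log\varepsilon^{-1})$ Hessian- or Jacobian-vector products.*

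The next result connects $F_{\mathcal K}$ with the objective that training produces.

**Theorem 6** (Gradient descent)**.** *Suppose that the run at $\bar x$ fits and that $z_t(\bar x)$ has a regular limit point $\bar z$. Let $0<\nu<\min\{1,\mu/L\}$. The following hold on a neighborhood of $\bar x$, with uniform constants.*

*(i) There is a $C^1$ selection $z_\infty(x)\in\mathcal K_x$ such that*

$$\|z_t-z_\infty\|+\|Dz_t-Dz_\infty\|=O\big((\log t)^{-\nu}\big).$$

*Hence $F$ in (1) exists and is $C^1$, and the unrolled hypergradient converges to $\nabla F$ at this rate.*

*(ii) $\vartheta(x,y_t)=O((\log t)^{-\nu})$, and $\rho_t:=\rho(x,y_t)\sim1/(\eta Lt\log t)$.*

*(iii) For an admissible floor,*

$$\widehat\nabla F(x,y_t)\to\nabla F(x)-(Dz_\infty)^*\,\Pi_0\nabla_yf(x,z_\infty).$$

*If $f$ is compatible, the last term vanishes and the error is $O((\log t)^{-\nu})$.*

We now ask whether another regularization would do. Consider estimators

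$$\nabla_xf-B_t^*\,\varphi_t(H_t)\,\nabla_yf\tag{6}$$

evaluated at $(\bar x,y_t)$. The functions $\varphi_t:\mathbb R\to\mathbb R$ may depend on the run. We only require $\lambda|\varphi_t(\lambda)|$ to be uniformly bounded over the positive eigenvalues $\lambda$ of the $H_t$. Call (6) *consistent* if it converges to $\nabla F(\bar x)$ for every $f$. Call an eigenvalue $\omega$ of $W$ *excited* if its eigenprojector satisfies $\Pi_\omega Dz_\infty(\bar x)\neq0$.

**Theorem 7** (The damping is forced)**.** *In the setting of Theorem 6, let $W\succ0$. If (6) is consistent, then for every excited $\omega$ there are eigenvalues $\lambda_t$ of $H_t$ with*

$$\lambda_t/\rho_t\to\omega-1,\qquad(\lambda_t+\rho_t)\,\varphi_t(\lambda_t)\to1.\tag{7}$$

*If $\Pi Dz_\infty(\bar x)\ne0$, the following hold.*

*(a) A ridge $(H_t+\tilde\rho_t\,\mathrm{id})^{-1}$ with $\tilde\rho_t\ge0$ is consistent if and only if $\tilde\rho_t/\rho_t\to1$.*

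*(b) The inverse, the pseudoinverse and every truncated pseudoinverse of $H_t$ are inconsistent.*

*(c) The magnitude clip of [1] is inconsistent for every sequence of floors, unless $\frac12$ is the only excited eigenvalue.*

*(d) The hard clip $\varphi_t(\lambda)=1/\max\{\lambda,\tilde\rho_t\}$ is inconsistent for all $\tilde\rho_t>0$ if two distinct eigenvalues are excited.*

In particular, the familiar damping $1/(\eta t)$ [3, 20] is too large by the factor $L\log t$.

### 3.2 Removing the regularity assumption

Regularity concerns a limit that one cannot inspect in advance. Our main result shows that it holds generically. For $\kappa\in(0,\infty)^m$ and $s\in(0,\infty)^d$, define the rescaled margins

$$q_i^{\kappa,s}(x,y):=q_i(x,s\odot y)/\kappa_i .$$

Here $\kappa_i$ is a temperature for margin $i$, and $s_j$ amounts to giving weight $j$ the step size $\eta s_j^2$. Both may be drawn arbitrarily close to $1$.

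**Theorem 8** (Implicit differentiation at infinity)**.** *Let Assumptions 1–2 hold, with $q(x,\cdot)$ of class $C^\infty$ or semialgebraic for each $x$, and fix $\eta>0$. For almost every $(\kappa,s,y_0)$, the following holds for the margins $q^{\kappa,s}$ at almost every $x$.*

*If the run at $x$ fits, then $z_t$ converges to a qualified KKT point with $W\succ0$. Consequently, for every $f$, the hyper-objective (1) exists and is $C^1$ near $x$. The matrix $H_t+\rho_t\,\mathrm{id}$ is eventually positive definite, and for some $\nu>0$,*

$$\nabla_xf-B_t^*(H_t+\rho_t\,\mathrm{id})^{-1}\nabla_yf=\nabla F(x)+O\big((\log t)^{-\nu}\big).$$

*The unrolled hypergradient obeys the same estimate, and Theorem 7 applies.*

**Relation to [1] and proof techniques.** The analysis in [1] assumes a finite solution set, a PL inequality, compatibility and a spectral margin. Theorem 8 assumes none of these. The main difficulty is that the dynamics become infinitely stiff. We use the logarithms of the rescaled per-example losses as coordinates. In these coordinates gradient descent is $C^1$-close to a fast–slow system whose slow part is the Riemannian gradient flow for (2) on the active manifold.

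## 4 Examples

The following examples are exact calculations.

**The inverse Hessian can reverse the hypergradient.** Let $d=2$ and $0<\omega<1$. Put $z=(\cos x,\sin x)$ and $z^\perp=(-\sin x,\cos x)$, and let

$$g=e^{-q},\qquad q(x,y)=\langle y,z\rangle^2+(1-\omega)\langle y,z^\perp\rangle^2 .$$

Then $z$ solves (2), with $W=\omega$. At $y=rz$ we have $\rho=2e^{-r^2}$, $Hz^\perp=(\omega-1)\rho z^\perp$ and $B=-\omega\rho rz^\perp$. If $f$ depends only on $y$, each estimator returns a multiple of the true hypergradient, for every $r$.

| Operator inverted | Multiple |
|---|---|
| $H+\rho\,\mathrm{id}$ | $1$ |
| $H$ | $-\omega/(1-\omega)$ |
| Magnitude clip of $H$ [1], ceiling inactive | $0$ or $\omega/(1-\omega)$ |
| Gauss–Newton matrix plus $\rho\,\mathrm{id}$ | $\omega$ |

A gradient step multiplies the two coordinates of $y$ by $1+2\eta g$ and $1+2\eta(1-\omega)g$. Since $\sum_tg(x,y_t)^2<\infty$, their ratio is of order $(\log t)^{-\omega/2}$ when both are nonzero. So the threshold $\mu/L$ in Theorem 6(i) cannot be raised.

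**The kernel to preserve lies at $-\rho$.** Take the two-layer linear network $q=\langle w,U\phi(x)\rangle$, with $y=(w,U)$, $w\in\mathbb R^p$ and $\phi\ne0$. Its KKT points are

$$w=\|\phi\|^{-1/2}e,\qquad U=\|\phi\|^{-3/2}e\phi^\top,\qquad e\in S^{p-1}.$$

The eigenvalues of $W$ lie in $\{0,1,2\}$, and $\ker W$ is tangent to this sphere. The points are therefore regular, and any function of the normalized predictor $U^\top w/\|y\|^2$ is compatible. The gauge directions correspond to the eigenvalue $-\rho$ of $H$. The directions that rotate the predictor correspond to the eigenvalue $0$. Thus $H^\dagger$ keeps the former and discards the latter.

**The linear head of [1].** For linearly independent support features, the gradients of the multiclass margins are independent, and $W=\mathrm{id}$. The solution of (2) is regular whenever the backbone is smooth near $x$ and no active multiplier vanishes. By (3),

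$$\Pi Dz_\infty=\Pi\sum_i\alpha_i\,\partial_x\nabla q_i .$$

This term records how the backbone moves the support features out of their current span. When it is nonzero, no floor makes the clipped estimator consistent. Formula (5) is consistent, with $\rho_t\sim1/(\eta t\log t)$.

## 5 Conclusion

Implicit differentiation does not require a lower-level minimizer. For generic smooth homogeneous classifiers it remains valid at infinity, with a damping determined by the iterate and its gradient. Among ridges, this damping is asymptotically the only correct one.

**Limitations.** Plain ReLU networks and stochastic training are not covered. Without the rescaling of Theorem 8, regularity is a hypothesis, and a small rescaling may leave $\mu$ small. All constants depend on the instance. Constant-step training converges only logarithmically, and the polynomial bound of Corollary 5 is local. Finally, $F$ may jump between basins, and we do not prove convergence of an outer loop.

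## A Related Work

**Beyond lower-level strong convexity.** Hypergradient formulas are available under PL conditions [1, 4, 9, 15] and under uniform convexity [21]. Convergence of unrolled derivatives near a contracting fixed point is classical [7]. The closest result to Theorem 6 is that of Arbel and Mairal [2], who differentiate the limit of gradient flow for a coercive parametric Morse–Bott function. In all of these works the lower-level solution is a finite point.

**Implicit bias.** Convergence to a max-margin or KKT direction is proved in [17] for linear models and in [10, 14, 16] for homogeneous networks. Such a direction need not be a local optimum of (2) [19]. These works do not differentiate the limit. Lemma 10 below is a discrete-time form of their conclusions. Its proof uses the smoothed margin of [14] and the alignment potential of [10].

**Damping and sensitivity analysis.** Damping is standard for influence functions [11], and it has been related to truncated unrolling with a frozen Hessian [3, 20]. One can also replace a linear head by an explicit SVM and differentiate that [13]. We know of no published result that identifies a consistent implicit hypergradient along a divergent training run.

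**Borrowed techniques.** Lemma 9 is related to Fiacco's approximation of sensitivities through penalty functions [5]. Lemma 12 follows the Sard-type argument of [18], with the linear perturbations used there replaced by rescalings that preserve homogeneity. The fast–slow splitting is in the tradition of Tikhonov and Fenichel. The last step of Theorem 8 uses the Hadamard–Perron cone argument and the strategy of [12].

## B Proofs

### B.1 Conventions and local geometry

Using $y/\sqrt\eta$ as the variable makes the step size $1$. It multiplies $H$ and $\rho$ by $\eta$, and leaves $A$, $W$ and (4) unchanged. We therefore take $\eta=1$. We also work in a chart of $\mathcal M_x$.

Fix a qualified point $(\bar x,\bar z)$, called the base point, with its data $I,\alpha,\mathcal T,\Pi,W$. Note that $\Pi\bar z=0$. The map $(x,z)\mapsto(x,q_I(x,z),\Pi z)$ is a local $C^4$ diffeomorphism, and we write its inverse as $z=\chi(x,v,\zeta)$. At the base point, $\partial_\zeta\chi$ is the inclusion of $\mathcal T$. We shrink the chart so that $q_j\ge1+2c_0$ on it for all $j\notin I$, where $0<c_0\le\frac12$.

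Put $Z(x,\zeta):=\chi(x,\mathbf 1,\zeta)$. With $G$ evaluated at $(x,Z)$, define the $C^3$ maps

$$K:=GG^\top,\qquad \hat a:=LK^{-1}\mathbf 1,\qquad \hat Q:=\Pi(G^\top\hat a-Z)=\Pi G^\top\hat a-\zeta .$$

Euler's identity gives $GZ=L\mathbf 1$. Hence $G^\top\hat a$ is the orthogonal projection of $Z$ onto $\operatorname{range}G^\top$, and $\hat a=\alpha$ at the base point. Since $\Pi$ is injective on $\ker G$ nearby, $\hat Q=0$ if and only if $Z=G^\top\hat a$.

A KKT point near the base point has its active set inside $I$. Its multipliers are close to $\alpha>0$, so its active set equals $I$. The nearby KKT points are therefore exactly the zeros of $\hat Q$. Since $\Pi G^\top=0$ at the base point, we have $\partial_\zeta\hat Q=-W$ there.

Suppose now that the base point is regular. Split $\zeta=\zeta^++\zeta^0$ along $\operatorname{range}W\oplus\ker W$, and put $\Pi_+=\Pi-\Pi_0$. By the implicit function theorem, $\Pi_+\hat Q=0$ if and only if $\zeta^+=\psi(x,\zeta^0)$. Here $\psi$ is $C^3$, and $\partial_{\zeta^0}\psi=0$ at the base point. This graph contains $\mathcal K$ and has the same dimension, so the two coincide locally:

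$$\hat Q(x,\zeta)=0\iff\zeta^+=\psi(x,\zeta^0).\tag{8}$$

We use primes for the data at a nearby point $(x,z')\in\mathcal K$. Differentiating the KKT equations along $\mathcal K_x$ shows that its tangent space lies in $\ker W'$. By continuity of eigenvalues the two spaces are equal, and the other eigenvalues of $W'$ are close to the positive eigenvalues of $W$.

Fixing $\zeta^0$ in (8) gives a selection through each $z'$, with uniformly bounded derivative. The derivatives of two selections through $z'$ differ by a map into $\ker W'$. Therefore

$$N(x,z'):=(\mathrm{id}-\Pi_0')\,Dz(x)$$

does not depend on the selection, and it is continuous on $\mathcal K$.

### B.2 Proof of Theorem 4 and Corollary 5

**Lemma 9.** *Let the base point be regular and the floor admissible. Let $(x,y)$ be as in Theorem 4 with $\delta$ small, and put $\sigma^L=\beta:=\min_iq_i(x,y)$. There is $(x,z')\in\mathcal K$ such that, uniformly,*

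$$y/\sigma=z'+O(\vartheta),\qquad (A+\mathrm{id})^{-1}=(W'+\mathrm{id})^{-1}\Pi'+O(\vartheta),\qquad V/\sigma=N(x,z')+O(\vartheta).$$

*Proof.* **Step 1: rescaling.** The point $z=y/\sigma$ is close to $\bar z$, and $\beta\asymp\|y\|^L$. By Euler's identity,

$$\rho\|y\|^2=L\sum_i\partial_i\Psi\,e^{-q_i}q_i\asymp\beta e^{-\beta}.$$

So $\rho>0$, and the numbers $a_i:=\sigma^{L-2}e^{-q_i(x,y)}/\rho$ satisfy $a_i\asymp e^{\beta-q_i(x,y)}$.

Inactive margins and the nonlinear part of $\Psi$ contribute terms that are exponentially small in $\beta$ relative to $\rho$. Let $a=(a_i)_{i\in I}$ and $D_a=\operatorname{diag}a$, and evaluate all derivatives of $q$ at $(x,z)$. Homogeneity gives

$$\begin{aligned}-\nabla_yg/(\rho\sigma)&=G^\top a+O(\vartheta),\\ A&=\beta\,G^\top D_aG+\mathrm{id}-\textstyle\sum_{i\in I}a_i\nabla^2q_i+O(\vartheta),\\ B/(\rho\sigma)&=\beta\,G^\top D_aG_x-\textstyle\sum_{i\in I}a_i\partial_x\nabla q_i+O(\vartheta).\end{aligned}\tag{9}$$

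**Step 2: a nearby KKT point.** The first line of (9) and the definition of $\vartheta$ give $G^\top a=z+O(\vartheta)$. Since $G$ has full row rank, $a$ is close to $\alpha$, and so it is bounded below. Thus $q_i(x,y)-\beta=O(1)$ for $i\in I$, that is, $q_I(x,z)=\mathbf 1+O(\vartheta)$.

With $\zeta=\Pi z$, it follows that $z=Z(x,\zeta)+O(\vartheta)$ and $\hat Q(x,\zeta)=O(\vartheta)$. The derivative $\partial_{\zeta^+}\Pi_+\hat Q$ is close to a fixed invertible map, so $\zeta^+-\psi(x,\zeta^0)=O(\vartheta)$. By (8), $z':=Z(x,\zeta^0+\psi(x,\zeta^0))$ is a KKT point with $z=z'+O(\vartheta)$. Full row rank then gives $a=\alpha'+O(\vartheta)$.

**Step 3: the spectrum.** Write $A+\mathrm{id}$ in blocks along $\ker G\oplus\operatorname{range}G^\top$. The first diagonal block is the compression of $S'+\mathrm{id}+O(\vartheta)$ to $\ker G$, and this subspace is within $O(\vartheta)$ of $\mathcal T'$. The off-diagonal blocks are bounded. The last block is at least a positive multiple of $\beta$. The Schur complement formula gives the second claim.

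Both $A^\sharp$ and $A^\sharp A$ are functions of $(A+\mathrm{id})^{-1}$. Because the floor is admissible, these functions agree with Lipschitz functions near the spectrum of $(W'+\mathrm{id})^{-1}\Pi'$. Lipschitz functions of symmetric matrices are Lipschitz in the Frobenius norm. Hence

$$A^\sharp=W'^\dagger\Pi'+O(\vartheta),\qquad A^\sharp A=\mathrm{id}-\Pi_0'+O(\vartheta).\tag{10}$$

**Step 4: cancelling the large terms.** Let $J=Dz(x)$ for the selection through $z'$ with $\zeta^0$ fixed. By (3), $GJ+G_x=O(\vartheta)$. So

$$\tilde J:=J-G^\dagger(GJ+G_x)=J+O(\vartheta)$$

satisfies $G\tilde J+G_x=0$ exactly. The terms of order $\beta$ in (9) now cancel, and (3) gives

$$A\tilde J+B/(\rho\sigma)=S'J+S_x'+O(\vartheta)=G'^\top D\alpha+O(\vartheta).$$

Apply $A^\sharp$, and use (10) and $\Pi'G'^\top=0$. The result is $(\mathrm{id}-\Pi_0')J-V/\sigma=O(\vartheta)$. □

*Proof of Theorem 4.* Since $f$ is $0$-homogeneous in $y$, Lemma 9 gives

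$$\widehat\nabla F(x,y)=\nabla_xf(x,z')+N(x,z')^*\nabla_yf(x,z')+O(\vartheta).\tag{11}$$

Compatibility gives $\Pi_0'\nabla_yf(x,z')=0$. We may therefore replace $N$ by $Dz$ in (11), and the chain rule identifies the main term as $\nabla F_{\mathcal K}(x)$. □

*Proof of Corollary 5.* Let $r^L=1/\varepsilon$, and put $\Lambda(u):=r^{-L}\log g(\bar x,ru)$ on the unit sphere. Near $\bar u=\bar z/\|\bar z\|$ we have $\Lambda=-\min_iq_i(\bar x,u)+O(\varepsilon)$. Its gradient is bounded and its Hessian is $O(1/\varepsilon)$. Since $\rho r^2\asymp r^Lg$, its Riemannian gradient norm is comparable to the first term of $\vartheta$.

By second-order sufficiency, $\bar u$ is a strict local maximizer of $\min_iq_i(\bar x,\cdot)$ on the sphere. Run Riemannian gradient descent on $\Lambda$, with step size a small multiple of $\varepsilon$. It decreases $\Lambda$ and moves by $O(\varepsilon)$ per step. For small $\varepsilon$, a run started near $\bar u$ therefore cannot cross a fixed annulus on which the margin is strictly smaller.

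By the descent lemma, an iterate with $\vartheta=O(\varepsilon)$ occurs within $O(\varepsilon^{-3})$ steps. There $A$ is positive definite with condition number $O(1/\varepsilon)$, and $B/(\rho\sigma)=O(1/\varepsilon)$. Conjugate gradients reaches the required relative accuracy $\varepsilon^2$ in $O(\varepsilon^{-1/2}\log\varepsilon^{-1})$ steps. Theorem 4 completes the proof. □

### B.3 Supporting lemmas

From now on, for $t\ge3$, set

$$\beta_t=\log t,\qquad h_t=\frac1{Lt\beta_t},\qquad \epsilon_t=\frac{\log\beta_t}{\beta_t},\qquad a_{t,i}=\frac{\sigma_t^{L-2}e^{-q_i(x,y_t)}}{h_t}.$$

**Lemma 10.** *Along a run that fits, $(z_t,a_t)$ is bounded and $z_{t+1}-z_t\to0$. Every limit point of $(z_t,a_t)$ consists of a KKT point of (2) and a multiplier for it.*

*Proof.* Put $r=\|y\|$, $u=y/r$, $\mathcal L=\sum_ie^{-q_i}$, $p_i=e^{-q_i}/\mathcal L$ and $\Gamma=-\log\mathcal L$. Put also

$$\gamma=\Gamma/r^L,\qquad n=r^{1-L}\nabla\Gamma=\sum_ip_i\nabla q_i(x,u),\qquad\tau=\mathcal Lr^{L-2}.$$

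Since the run fits, $\gamma$ eventually lies between two positive constants. In particular $\mathcal L$ decays faster than any power of $r$. One step of gradient descent is $\Delta y=\tau r(n+O(\mathcal L))$. If $\Lambda$ has polynomially bounded first and second derivatives, Taylor's formula therefore gives

$$\Delta\Lambda=\tau\big(r\langle\nabla\Lambda,n\rangle+O(r^{-L})\big).\tag{12}$$

We apply (12) to four functions.

*The norm.* Since $q_i=\Gamma-\log p_i$, Euler's identity gives $\langle n,u\rangle=L\gamma+O(r^{-L})$. Thus $\Delta\log r\asymp\tau$. It follows that $\sum\tau_t=\infty$ and $\sum\tau_tr_t^{-L}<\infty$.

*The margin.* We have $r\nabla\gamma=n-L\gamma u$. Define

$$e:=\|n-L\gamma u\|^2=\|n\|^2-L^2\gamma^2+O(r^{-L}).$$

Then $\Delta\gamma=\tau(e+O(r^{-L}))$. As $\gamma$ is bounded, it converges to some $\gamma_\infty>0$, and $\sum\tau_te_t<\infty$.

*Alignment.* We have

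$$\nabla^2\Gamma=\sum_ip_i\nabla^2q_i-\operatorname{Cov}_p(\nabla q_i)\preceq Cr^{L-2}\,\mathrm{id},$$

$$r\langle\nabla\|n\|^2,n\rangle=(2-2L)\|n\|^2\langle n,u\rangle+2r^{2-L}n^\top\nabla^2\Gamma\,n.$$

Hence $\Delta\|n\|^2\le C\tau$. For $j<t$ this gives $e_t-e_j\le C\sum_{j\le i<t}\tau_i+o(1)$ as $j\to\infty$.

Suppose that $e_t\ge3\delta>0$ for infinitely many $t$. For such a large $t$, we have $e_j\ge\delta$ at all $j<t$ with $\sum_{j\le i<t}\tau_i\le\delta/C$. These windows move to infinity because $\sum\tau_t=\infty$. Since $\tau_t\to0$, each contributes at least $\delta^2/(2C)$ to $\sum\tau_je_j$. This contradicts convergence of that series, so $e_t\to0$.

*The time scale.* By (12) and alignment,

$$\Delta\Gamma=e^{-\Gamma}\Gamma^{2-2/L}\big(L^2\gamma_\infty^{2/L}+o(1)\big).$$

Therefore $\Delta(e^\Gamma\Gamma^{2/L-2})\to L^2\gamma_\infty^{2/L}$. Summing gives $\Gamma_t/\beta_t\to1$ and $t\beta_t^{2-2/L}\mathcal L_t\to L^{-2}\gamma_\infty^{-2/L}$. Consequently

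$$\|z_t\|^L\to1/\gamma_\infty,\qquad \min_iq_i(x,z_t)\to1,\qquad\sum_ia_{t,i}\to\gamma_\infty^{-2/L}/L.$$

These limits and alignment give

$$\sum_ia_{t,i}\nabla q_i(x,z_t)=\Big(\sum_ia_{t,i}\Big)\|z_t\|^{L-1}n_t=z_t+o(1).$$

Finally, $a_{t,i}=L\beta_t^{2-2/L}t^{1-q_i(x,z_t)}$ tends to zero along any subsequence on which $q_i(x,z_t)$ has a limit above $1$. This proves the KKT conditions. The claim $\Delta z_t\to0$ follows from $\Delta y_t\to0$ and $\sigma_{t+1}/\sigma_t\to1$. □

Near a qualified base point, we describe $(x,y_t)$ by the *state* $(x,\xi_t,\zeta_t)$, where

$$\zeta_t=\Pi z_t,\qquad b_t=(\log a_{t,i})_{i\in I},\qquad \xi_t=b_t-\log\hat a(x,\zeta_t).$$

With $\ell_t:=\log(Lt)+(2-2/L)\log\beta_t$, we have $b_t=\ell_t\mathbf 1-q_I(x,y_t)$. Hence

$$z_t=\chi(x,v_t,\zeta_t),\qquad v_t=(\ell_t\mathbf 1-b_t)/\beta_t.\tag{13}$$

Let $\mathcal B$ be a small ball of states around $(\bar x,0,0)$. For all large $t$, (13) maps $\mathcal B$ diffeomorphically onto a set of points $(x,y_t)$. We write $O_1(\cdot)$ for a bound in $C^1(\mathcal B)$.

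**Lemma 11** (Fast–slow form)**.** *For large $t$ and states in $\mathcal B$, a step of gradient descent reads*

$$\xi_{t+1}=\xi_t+\beta_th_t\big(P+O_1(\epsilon_t)\big),\qquad\zeta_{t+1}=\zeta_t+h_t\big(Q+O_1(\epsilon_t)\big),$$

*where, with $G$ and $K$ evaluated at $(x,Z(x,\zeta))$,*

$$P=-K\big(\hat a\odot(e^\xi-\mathbf 1)\big),\qquad Q=\Pi G^\top(\hat a\odot e^\xi)-\zeta .$$

*At $\xi=0$ we have $P=0$ and $Q=\hat Q$. At the base point,*

$$\partial_\xi P=-K\operatorname{diag}\alpha,\qquad\partial_\zeta P=0,\qquad\partial_\xi Q=0,\qquad\partial_\zeta Q=-W.\tag{14}$$

*Proof.* Let $R$ denote any term that is $O_1(t^{-1-c_0})$. Inactive margins satisfy $e^{-q_j}\le t^{-1-2c_0}$. Active margins satisfy $e^{-q_i}=O(t^{-1})$ up to powers of $\log t$. Differentiation in the state costs only further powers of $\log t$. So, with $G_t$ evaluated at $(x,z_t)$,

$$-\nabla_yg=\sigma_t\big(h_tG_t^\top e^{b_t}+R\big).\tag{15}$$

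We have $\sigma_t/\sigma_{t+1}=1-h_t+O(t^{-2})$ and $\ell_{t+1}-\ell_t=\beta_th_t(L+O(1/\beta_t))$. Expanding $q_I(x,y_{t+1})=\beta_t\,q_I(x,z_t+h_tG_t^\top e^{b_t}+R)$ gives

$$b_{t+1}=b_t+\beta_th_t\big(L\mathbf 1-G_tG_t^\top e^{b_t}+O_1(1/\beta_t)\big),$$

$$\zeta_{t+1}=\zeta_t+h_t\big(\Pi G_t^\top e^{b_t}-\zeta_t\big)+R .$$

By (13), $v_t=\mathbf 1+O_1(\epsilon_t)$. So $G_t$ differs from its value at $(x,Z(x,\zeta_t))$ by $O_1(\epsilon_t)$. The increment of $\log\hat a(x,\zeta_t)$ is $O_1(h_t)=\beta_th_t\,O_1(1/\beta_t)$. Substituting $e^b=\hat a\odot e^\xi$ and $L\mathbf 1=K\hat a$ gives the recursion. The identities (14) follow from Section B.1. □

We measure $\xi$ in the norm $(\sum_i\alpha_i\xi_i^2)^{1/2}$. For this norm $K\operatorname{diag}\alpha$ is self-adjoint and positive definite. Let $c_1>0$ be its least eigenvalue at the base point.

### B.4 Proof of Theorem 6

**Step 1: coordinates.** Put $w=(x,\zeta^0)$ and $n=\zeta^+-\psi(w)$, and let $\bar w=(\bar x,0)$. Since $\psi$ is $C^3$, Lemma 11 gives

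$$n_{t+1}=n_t+h_t\big(Q_1+O_1(\epsilon_t)\big),\qquad w_{t+1}=w_t+h_t\big(Q_2+O_1(\epsilon_t)\big),$$

where $Q_1=\Pi_+Q-\partial_{\zeta^0}\psi\,\Pi_0Q$ and $Q_2=(0,\Pi_0Q)$.

The fields $P,Q_1,Q_2$ are $C^2$ in $(\xi,n,w)$. By (8), they vanish wherever $(\xi,n)=0$. So they and their $w$-derivatives are $O(\|\xi\|+\|n\|)$. At the base point, $\partial_nP=0$, $\partial_\xi Q_1=0$ and $\partial_nQ_1=-W$.

**Step 2: entry.** Let $\delta>0$ be small, as specified below. Along a subsequence with $z_t\to\bar z$, Lemma 10 and uniqueness of the multiplier show that the state tends to the base point. So there are arbitrarily large $t_0$ with

$$\|\xi_{t_0}\|,\ \|n_{t_0}\|,\ \|w_{t_0}-\bar w\|<\delta.\tag{16}$$

Put $\theta_t=(\beta_{t_0}/\beta_t)^\nu$. Since $\nu<1$, we can take $t_0$ so large that for all $t\ge t_0$,

$$\epsilon_t\le\delta^2\theta_t,\qquad\theta_{t+1}\ge(1-\nu Lh_t)\theta_t,\qquad\sum_{j\ge t}h_j\theta_j\le\frac{2\theta_t}{\nu L},\qquad c_1\beta_t\ge2\nu L.\tag{17}$$

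**Step 3: states and derivatives.** Consider any state at time $t_0$ that satisfies (16). Let $(X^1_t,X^2_t,X^3_t)$ denote either of the following:

- the scaled state $(\xi_t,n_t,w_t-\bar w)/\delta$;
- the derivative of $(\xi_t,n_t,w_t)$ along a perturbation at time $t_0$ whose three components have norm at most $1$.

We prove for both, by a joint induction, that

$$\|X^1_t\|\le\theta_t,\qquad\|X^2_t\|\le\theta_t,\qquad\|X^3_t\|\le C_1.\tag{18}$$

Assume (18) up to time $t$. Then the $w$-derivatives of the three fields are $O(\delta\theta_t)$. Their $(\xi,n)$-derivatives are within $O(\delta)$ of the values at the base point. The remainders are $O_1(\delta^2\theta_t)$. In both cases we obtain

$$\begin{aligned}\|X^1_{t+1}\|&\le(1-c_1\beta_th_t)\|X^1_t\|+C'\delta\beta_th_t\theta_t,\\ \|X^2_{t+1}\|&\le(1-\mu h_t)\|X^2_t\|+C'\delta h_t\theta_t,\\ \|X^3_{t+1}-X^3_t\|&\le(C+C'\delta)h_t\theta_t.\end{aligned}$$

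The second line is absent if $\mu=\infty$. The constant $C$ depends on neither $C_1$ nor $\delta$, and $C'$ depends on $C_1$ but not on $\delta$.

Take $C_1=1+2(C+1)/(\nu L)$. Then take $\delta$ so small that (18) keeps the state in $\mathcal B$ and

$$C'\delta\le\min\{1,\ c_1/2,\ \mu-\nu L\}.$$

By (17), the first two right-hand sides are at most $(1-\nu Lh_t)\theta_t\le\theta_{t+1}$, and the third sums to at most $C_1-1$. This proves (18). It also shows that $X^3_t$ converges with error $O(\theta_t)$.

**Step 4: conclusion.** Condition (16) is open, and the state at time $t_0$ is a $C^1$ function of $x$. Hence, uniformly near $\bar x$, we have $(\xi_t,n_t,w_t)\to(0,0,w_\infty)$ in $C^1$, with error $O(\theta_t)$. By (13),

$$z_t=\chi\big(x,v_t,\zeta_t^0+\psi(w_t)+n_t\big),$$

where $v_t-\mathbf 1$ and $Dv_t$ are $O(\epsilon_t)$. Together with (8) and $f(x,y_t)=f(x,z_t)$, this proves (i).

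The pair $(z_t,e^{b_t})$ is within $O(\theta_t)$ of a KKT point and its multiplier. So (15) gives $-\nabla_yg=h_t(y_t+O(\sigma_t\theta_t))$. Hence $\rho_t=h_t(1+O(\theta_t))$ and $\vartheta=O(\theta_t)$, which is (ii).

The limit in (iii) follows from (11), the continuity of $N$, and $N(x,z_\infty)=(\mathrm{id}-\Pi_0)Dz_\infty$. If $f$ is compatible, then $F=F_{\mathcal K}$, and Theorem 4 gives the rate. □

### B.5 Proof of Theorem 7

Let $J=Dz_\infty(\bar x)$. By Lemma 9, $V_t/\sigma_t\to J$. The same lemma shows that $|I|$ eigenvalues of $A_t$ tend to $+\infty$ and that the others tend to those of $W$. The corresponding spectral projectors satisfy $P_{\infty,t}\to\mathrm{id}-\Pi$ and $P_{\omega,t}\to\Pi_\omega$.

Put $m_t(\lambda)=(\lambda+\rho_t)\varphi_t(\lambda)$, and define

$$E_t:=\big(-\varphi_t(H_t)B_t-V_t\big)/\sigma_t=\big(m_t(H_t)-\mathrm{id}\big)V_t/\sigma_t .$$

Suppose that (6) is consistent. Test it on the coordinate functions of $y/\|y\|$, and compare with Theorem 6(iii). With $u_t=y_t/\|y_t\|$, this gives $E_t=u_tk_t^\top+o(1)$ for some vectors $k_t$.

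On the range of $P_{\infty,t}$, the eigenvalues of $H_t$ eventually exceed $\rho_t$, so $m_t$ is bounded there. Hence $P_{\infty,t}E_t$ is bounded. Since $\Pi\bar z=0$, we have $\|P_{\infty,t}u_t\|\to1$, and so $k_t$ is bounded. We also have $P_{\omega,t}u_t\to0$, and therefore $P_{\omega,t}E_t\to0$.

On the other hand,

$$\|P_{\omega,t}E_t\|_F\ge\min_\lambda|m_t(\lambda)-1|\cdot\|P_{\omega,t}V_t/\sigma_t\|_F,$$

where $\lambda$ ranges over the eigenvalues of $H_t$ on the range of $P_{\omega,t}$. The last factor tends to $\|\Pi_\omega J\|_F$, which is positive when $\omega$ is excited. This proves (7).

If $\Pi J\ne0$, some eigenvalue is excited. For each such $\omega$, (7) says that $1/(\rho_t\varphi_t(\lambda_t))\to\omega$.

(a) For a ridge, this reads $\omega-1+\tilde\rho_t/\rho_t\to\omega$. Conversely, suppose that $\tilde\rho_t/\rho_t\to1$. The spectrum of $A_t$ is bounded away from zero, so $m_t\to1$ uniformly on the spectrum of $H_t$, and $E_t\to0$.

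(b) If $\varphi_t(\lambda)\in\{0,1/\lambda\}$, it would force $\omega-1=\omega$.

(c) Since $H_t\to0$, the fixed ceiling of [1] is eventually inactive. Then $\varphi_t(\lambda)\in\{0,1/|\lambda|\}$, which forces $|\omega-1|=\omega$.

(d) For the hard clip, it forces $\tilde\rho_t/\rho_t\to\omega$. This cannot hold for two values of $\omega$. □

### B.6 Proof of Theorem 8

**Lemma 12.** *Fix $x$. For almost every $(\kappa,s)$, every KKT point of (2) for the margins $q^{\kappa,s}$ is qualified and has $W$ invertible.*

*Proof.* Put $\theta=s\odot z$ and $\pi_j=s_j^{-2}$. The problem becomes

$$\min_\theta\ E_\pi(\theta):=\tfrac12\sum_j\pi_j\theta_j^2\quad\text{such that}\quad q_i(x,\theta)\ge\kappa_i .$$

The properties to be proved are invariant under this change. The exceptional parameter sets below are projections of $\sigma$-compact sets, so Fubini's theorem applies to them.

*Independence.* For nonempty $J\subseteq\{1,\dots,d\}$, let $O_J$ be the set of $\theta$ with support exactly $J$. By Sard's theorem, in its smooth or semialgebraic form, almost every $\kappa$ has the property that $\kappa_I$ is a regular value of $q_I|_{O_J}$ for all nonempty $I$ and $J$. The active gradients are then independent at every feasible point, even after restriction to the support of that point. Moreover, $N_{I,J}:=\{\theta\in O_J:q_I=\kappa_I\}$ is a manifold.

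*Critical points on a stratum.* The map $\theta\mapsto(\theta_j^2/2)_{j\in J}$ is an immersion of $N_{I,J}$, and $E_\pi$ is its height function in the direction $\pi_J$. Almost every height function of an immersed $C^2$ manifold is Morse. So, for almost every $\pi_J$, the critical points of $E_\pi$ on $N_{I,J}$ are nondegenerate. They form a countable set $\Sigma_{I,J}$ that depends only on $(\kappa_I,\pi_J)$. A KKT point with active set $I$ and support $J$ belongs to $\Sigma_{I,J}$.

*Positive multipliers.* Suppose that such a point has $\alpha_i=0$ for some $i\in I$. Then $I\setminus\{i\}$ is nonempty, because $\theta\ne0$, and $\theta\in\Sigma_{I\setminus\{i\},J}$. This countable set does not depend on $\kappa_i$, whereas $\kappa_i=q_i(x,\theta)$. So only a null set of parameters is affected.

*Invertibility.* The operator $W$ is invertible exactly when

$$M=\begin{pmatrix}\operatorname{diag}\pi-\sum_i\alpha_i\nabla^2q_i&G^\top\\ G&0\end{pmatrix}$$

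is invertible. Fix $(\kappa,\pi_J)$ and $\theta\in\Sigma_{I,J}$. The multiplier is determined by the stationarity equations in the coordinates $J$. So $\det M$ is a polynomial in $(\pi_j)_{j\notin J}$.

The coefficient of $\prod_{j\notin J}\pi_j$ is the determinant left after deleting the rows and columns of those coordinates. It is nonzero, because $\theta$ is a nondegenerate critical point on $N_{I,J}$. Hence $\det M\ne0$ for almost every $(\pi_j)_{j\notin J}$. A countable union over $\theta$, $I$ and $J$ finishes the proof. □

*Proof of Theorem 8.* Fix $x$, and let $(\kappa,s)$ be as in Lemma 12.

**Step 1: convergence.** Since $\partial_\zeta\hat Q=-W$ is invertible, every KKT point is isolated. So there are countably many. By Lemma 10, the limit set of $z_t$ along a run that fits is a nonempty connected set of KKT points. Thus $z_t$ converges to a single KKT point, and the state converges to the corresponding base point.

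**Step 2: preimages of null sets.** The Jacobian determinant of one gradient step at $y$ is

$$\det\big(\mathrm{id}-\operatorname{diag}(s)^2\,\nabla^2g^{\kappa,\mathbf 1}(x,\theta)\big),\qquad\theta=s\odot y.$$

For fixed $(\kappa,\theta)$, this is a polynomial in $s$ with constant term $1$. By Fubini's theorem, for almost every $(\kappa,s)$ it vanishes only on a null set of $y$. Off that set the gradient step is a local diffeomorphism. So preimages of null sets are null.

**Step 3: negative eigenvalues.** Take a base point at which $W$ has a negative eigenvalue. Split $\zeta=\zeta^-+\zeta^+$ along the negative and positive spectral subspaces of $W$. Fix a small $\delta>0$ and a large $t_0$, with $\epsilon_t\le\delta$ for $t\ge t_0$. Let $\mathcal Z_{t_0}$ be the closed set of states at time $t_0$ whose runs, at this $x$, stay within distance $\delta$ of the base point forever.

Let $\Delta$ now denote the difference of two such runs. Lemma 11, (14) and the mean value theorem give

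$$\|\Delta\xi_{t+1}\|\le(1-\tfrac12c_1\beta_th_t)\|\Delta\xi_t\|+C\delta\beta_th_t\|\Delta\zeta_t\|,$$

$$\Delta\zeta_{t+1}=(\mathrm{id}-h_tW)\Delta\zeta_t+O(\delta h_t)\big(\|\Delta\xi_t\|+\|\Delta\zeta_t\|\big).$$

Suppose that $\max\{\|\Delta\xi_t\|,\|\Delta\zeta_t^+\|\}\le\|\Delta\zeta_t^-\|=:U_t$. Let $c_2$ be the least magnitude of a negative eigenvalue of $W$. For small $\delta$,

$$\|\Delta\xi_{t+1}\|\le U_t,\qquad\|\Delta\zeta^+_{t+1}\|\le(1+C\delta h_t)U_t,\qquad U_{t+1}\ge(1+c_2h_t-C\delta h_t)U_t .$$

So the supposition persists, and $U_{t+1}\ge(1+c_2h_t/2)U_t$. Since $\sum h_t=\infty$ and $U_t$ is bounded, we must have $U_t=0$.

Thus two distinct points of $\mathcal Z_{t_0}$ cannot differ only in $\zeta^-$. By Fubini's theorem, $\mathcal Z_{t_0}$ is null. By (13) and Step 2, the set of $y_0$ that lead to it is also null. Take the union over $t_0$ and over the countably many base points. For almost every $y_0$, a run that fits therefore converges to a KKT point with $W\succ0$.

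**Step 4: conclusion.** Consider the set of $(x,\kappa,s,y_0)$ whose run fits but does not converge to a qualified point with $W\succ0$. It is Borel, and we have shown that its section at every $x$ is null. Fubini's theorem gives the stated order of quantifiers. The remaining assertions follow from Theorem 6 with $\mu_c=0$, Lemma 9 and Theorem 7. □
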